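# GAMMA-MINIMAX ESTIMATION OF A MULTIVARIATE NORMAL MEAN WHEN THE NORM IN THE LOSS IS NOT SPECIFIED

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a $p$-variate normal distribution, $p\ge3$, with known covariance matrix $\Sigma$ is to be estimated. The set $\Gamma$ consists of the priors whose mean lies in a closed convex set and whose matrix of second moments is bounded by a given matrix. If the convex set contains the origin, one estimator is known to be Γ-minimax under all squared error losses. Here it is asked how close one estimator, linear or not, can come to the Γ-minimax risk under all losses $\|B(\theta-a)\|_q^2$ with $B$ arbitrary. For $1\le q\le2$ a constant factor is attained. For $2\le q\le\infty$ the best factor, in the worst case over $\Sigma$ and $\Gamma$, is $(p/\log p)^{(q-2)/(2q-2)}$ up to absolute constants, and a linear estimator attains this order. For the class of all squared norms the order is $\sqrt{p/\log p}$. For each individual $\Sigma$ and $\Gamma$ the best factor is determined up to a constant multiple of $\log^2p$.

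## §1. Introduction

A statistician who reports an estimate of a mean vector seldom knows how its error will be measured. Chen [3] determined the Γ-minimax estimator of a normal mean under the loss $(\theta-a)^TR(\theta-a)$, for priors with mean in a closed convex set $V$ and matrix of second moments at most $M$. Solomon [15] had earlier treated similar sets of priors for linear estimators only. If $0\in V$, Chen's estimator is $M(\Sigma+M)^{-1}x$, whatever $R$ may be. This paper examines how much of this independence of the loss survives beyond Euclidean norms. Since $R=B^TB$, the natural scale of losses is $\|B(\theta-a)\|_q^2$. It leads from the losses of [3], at $q=2$, to arbitrary norms, at $q=\infty$.

Estimation under incompletely specified quadratic losses goes back to Brown [1]; see Matsuda [13] for a recent result. Wavelet thresholding is nearly minimax for many norms at once [5], but these norms are all adapted to one basis. A conflict between global and pointwise squared error was found in [2]. For a single known loss and a bounded parameter set, Donoho and Johnstone [4] showed that thresholding can be far better than linear estimation under $\ell_q$ loss. Juditsky and Nemirovski [8] proved that linear estimators are optimal up to logarithmic factors for certain convex parameter sets and certain norms, including $\ell_q$ with $q\le2$. None of these papers treats a matrix bound on the prior moments together with an unspecified norm, and I know of no earlier result on this problem.

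The third section contains the main tool, a lower bound for the Γ-minimax risk obtained from compound Poisson priors. In the fourth section it is used to bound the risk of projection estimators under all the losses at once. The fifth section gives a lower bound for arbitrary estimators. The two bounds yield the order stated in the abstract (Corollary 1) and an answer for individual $\Sigma$ and $\Gamma$ (Corollary 2). In the sixth section $B$ is a known square matrix and $2<q<\infty$. The worst-case factor lost by the best linear estimator is then shown to have the smaller order $(p^{2/q}/\log p)^{1-2/q}$. Three examples conclude the paper. No attempt is made to optimize numerical constants.

## §2. Notation and Preliminary Results

Let $p\ge3$ and $X=\theta+Z$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is known and positive definite. Symmetric matrices are ordered by positive semi-definiteness, and $|\cdot|$ is the Euclidean norm. For a prior $\pi$ let $m(\pi)=E\theta$ and $M(\pi)=E\theta\theta^T$. Put
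$$\Gamma=\{\pi\mid m(\pi)\in V,\ M(\pi)\le M\}\ne\varnothing,$$
where $V$ is closed and convex and $M$ is positive definite. By [3, §2] the set $V_M=\{m\in V\mid m^TM^{-1}m\le1\}$ is compact and convex, and it contains $m(\pi)$ for every $\pi\in\Gamma$.

For $1\le q\le\infty$ and an $N\times p$-matrix $B$ write $\|x\|=\|Bx\|_q$ and
$$\bar r_{q,B}(\delta)=\sup_{\pi\in\Gamma}E\|\theta-\delta(X)\|^2,\qquad \rho_{q,B}=\inf_\delta\bar r_{q,B}(\delta).$$
The infimum extends over all Borel estimators. Indices are omitted when the loss is fixed, and estimators of the form $Ax+a$ are called linear. The quantities to be determined are
$$K_q(\delta)=\sup_B\frac{\bar r_{q,B}(\delta)}{\rho_{q,B}},\qquad K_q=\inf_\delta K_q(\delta)\ge1,$$
where $B$ runs through the non-singular $p\times p$-matrices. Corollary 2 of [3] says that $K_2=1$ if $0\in V$. For $q\ge2$ put
$$s=1-2/q\in[0,1].$$

Let $b$ minimize $m^TM^{-1}m$ on $V_M$. Put $C=M-bb^T\ge0$, and let $c_1,\dots,c_p$ be the eigenvalues of $\Sigma^{-1}C$. The first lemma shows that, up to a factor 2, only $b$ and $C$ matter.

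**Lemma 1.** (i) *If $EY=0$ and $EYY^T\le C$, then the distribution of $b+Y$ belongs to $\Gamma$.*

(ii) *Every $\pi\in\Gamma$ satisfies $E(\theta-b)(\theta-b)^T\le2C$.*

*Proof* Part (i) is immediate. For (ii) choose coordinates in which $M=I$, and write $m(\pi)=b+w$. The choice of $b$ and the convexity of $V_M$ give $b^Tw\ge0$. Hence $|b-w|\le|b+w|\le1$, and
$$2C-E(\theta-b)(\theta-b)^T\ge I-(b-w)(b-w)^T+ww^T\ge0.\qquad\square$$

Replacing $\theta$ by $\Sigma^{-1/2}\theta$ and $B$ by $B\Sigma^{1/2}$ changes neither $K_q$ nor the $c_i$. **From now on $\Sigma=I$**, so that the $c_i$ are the eigenvalues of $C$. For $0<\mu\le1$ let $P_\mu$ be the spectral projection of $C$ belonging to the eigenvalues $\ge\mu$, and put
$$T(\mu)=\sum_{c_i<\mu}c_i,\qquad A=C(I+C)^{-1}.$$

**Lemma 2.** *For all $q$ and $B$ one has $E\|A^{1/2}Z\|^2\le\rho$ and $E\|P_\mu Z\|^2\le2\rho/\mu$.*

*Proof* The prior $N(b,C)$ belongs to $\Gamma$, and its posterior is normal with covariance matrix $A$. The loss is even and convex, so the posterior mean is a Bayes estimator. Its Bayes risk is $E\|A^{1/2}Z\|^2$. Since $A\ge\frac\mu2P_\mu$, the vector $A^{1/2}Z$ is distributed as the sum of $\sqrt{\mu/2}\,P_\mu Z$ and an independent centred vector. Jensen's inequality gives the second assertion. $\square$

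For $1\le r\le2$ the function $(\sum x_i^{r/2})^{2/r}$ is concave on the positive orthant. Hence every random vector $\xi$ satisfies
$$E\|\xi\|_r^2\le\Big(\sum_i(E\xi_i^2)^{r/2}\Big)^{2/r}.\tag{1}$$

## §3. A Class of Compound Poisson Priors

Normal priors suffice in [3], but for $q>2$ they can be far from least favourable. The next lemma starts from an arbitrary random vector with small second moments and builds a prior that is a Poisson sum of rescaled copies of it. As in the van Trees inequality [6], the estimation error is then tested against a vector whose conditional expectation given $X$ vanishes. The summation formula used is a case of Mecke's equation [10], and (5) is the usual second moment calculation for mixtures [7].

**Lemma 3.** *Let $2\le q\le\infty$ and $0<\mu\le1$, and let $B$ be any $N\times p$-matrix. If a random vector $Y$ satisfies*
$$EYY^T\le C,\qquad EYY^T\le\mu I,\qquad E|Y|^2\le T,$$
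*then*
$$E\|Y\|^2\le87\,n^s\rho,\qquad\text{where } n=\max\Big\{1,\frac{T}{\log(e/\mu)}\Big\}.$$

*Proof* (i) *The prior.* Put $t=\sqrt{\log(e/\mu)}$, $W=Y/\sqrt{ent^2}$ and $\eta=\mu/(ent^2)$. Then
$$E|W|^2\le1,\qquad EWW^T\le\eta I,\qquad nt^2EWW^T\le C,\qquad \eta e^{t^2}\le1/n.\tag{2}$$
It may be assumed that $\tau^2=E\|W\|^2>0$. Let $h(w)=|w|^2+\|w\|^2/\tau^2$. The measure with density $h/2$ with respect to the distribution of $W$ has mass at most 1. Map it by $w\mapsto w/\sqrt{h(w)}$, symmetrize it, and put the missing mass at 0. This gives a symmetric random vector $U$ with
$$|U|\le1,\qquad\|U\|\le\tau,\qquad EUU^T=\tfrac12EWW^T,\qquad E\|U\|^2=\tfrac12\tau^2.$$
In particular $E\|U\|\ge\tau/2$.

Let $U',U_1,U_2,\dots$ be copies of $U$, and let $J$ be Poisson with mean $n$. All these variables, together with $U$ and $Z$, are taken to be independent. Put
$$\theta=b+t\sum_{j\le J}U_j.$$
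By (2) and Lemma 1 the distribution $\pi$ of $\theta$ belongs to $\Gamma$.

(ii) *The test vector.* Let $q'$ be the exponent conjugate to $q$. Choose an odd Borel map $f:\mathbf R^p\to\mathbf R^N$ with $\|f(y)\|_{q'}\le1$ and $f(y)^TBy=\|y\|$. For bounded complex scalar or vector functions $\varphi$ define
$$\mathcal T\varphi(z)=E\big[\varphi(U)\sinh(tU^Tz)e^{-t^2|U|^2/2}\big].$$
Put $S=\sum_{j\le J}f(U_j)$ and $D=S-n\mathcal Tf(Z)$. For every bounded Borel function $\psi$,
$$\begin{aligned}E[S\psi(X)]&=nE[f(U)\psi(X+tU)]\\&=nE\big[f(U)e^{tU^TZ-t^2|U|^2/2}\psi(X)\big]=nE[\mathcal Tf(Z)\psi(X)].\end{aligned}$$
The first step uses the identity $E[Jg(J)]=nE[g(J+1)]$. The second shifts $Z$ by $tU$. The third uses that $f$ is odd and $U$ is symmetric. Thus $E[D\mid X]=0$.

Furthermore $\mathcal Tf(Z)$ is independent of the centred vector $\theta-b$, and the $U_j$ are centred. Therefore
$$E[D^TB(\theta-b)]=nt\,E\|U\|\ge nt\tau/2.$$
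It is shown below that $D$ is square integrable. For every estimator with finite Bayes risk it follows that
$$nt\tau/2\le E[D^TB(\theta-\delta(X))]\le\big(E\|D\|_{q'}^2\big)^{1/2}\,\bar r(\delta)^{1/2}.\tag{3}$$

(iii) *The size of $S$.* Condition on $J$ and on the $U_j$ up to their signs. By (1), the conditional expectation of $\|S\|_{q'}^2$ is at most
$$\Big(\sum_i\Big(\sum_{j\le J}f_i(U_j)^2\Big)^{q'/2}\Big)^{2/q'}\le\Big(\sum_{j\le J}\|f(U_j)\|_{q'}^{q'}\Big)^{2/q'}\le J^{2/q'}.$$
Since $EJ^2=n^2+n\le2n^2$, Jensen's inequality yields
$$E\|S\|_{q'}^2\le2n^{2/q'}.\tag{4}$$

(iv) *The size of $\mathcal Tf$.* Suppose first that $\|\varphi(y)\|_1\le1$ for all $y$. Then $\|\mathcal T\varphi(z)\|_1\le E[\cosh(tU^Tz)e^{-t^2|U|^2/2}]$. Hence
$$E\|\mathcal T\varphi(Z)\|_1^2\le E\cosh(t^2U^TU')\le1+e^{t^2}E(U^TU')^2\le1+\eta e^{t^2}\le2.\tag{5}$$

Next let $\varphi$ be scalar. Then
$$E|\mathcal T\varphi(Z)|^2=E\big[\varphi(U)\overline{\varphi(U')}\sinh(t^2U^TU')\big]=\sum_{m\text{ odd}}\frac{t^{2m}}{m!}\big|E[\varphi(U)U^{\otimes m}]\big|^2.$$
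Regard a tensor $H$ of order $m$ and Euclidean norm 1 as a $p^{m-1}\times p$-matrix. Since $|U|\le1$, one has $E|\langle H,U^{\otimes m}\rangle|^2\le E|HU|^2\le\eta$. The Schwarz inequality therefore gives $|E[\varphi(U)U^{\otimes m}]|^2\le\eta E|\varphi(U)|^2$. Summing over $m$ and over coordinates shows that, if $\|\varphi(y)\|_2\le1$ for all $y$, then
$$E\|\mathcal T\varphi(Z)\|_2^2\le\eta e^{t^2}\le1/n.\tag{6}$$

These two bounds imply
$$E\|\mathcal Tf(Z)\|_{q'}^2\le2n^{-2/q}.\tag{7}$$
For $q=\infty$ and $q=2$ this follows directly from (5) and (6). For the other values of $q$ the Riesz–Thorin argument applies, as follows. Choose measurable functions $\gamma(z)\ge0$ and $g(z)\in\mathbf R^N$ with $E\gamma(Z)^2\le1$ and $\|g(z)\|_q\le1$ such that
$$E[\gamma(Z)g(Z)^T\mathcal Tf(Z)]=\big(E\|\mathcal Tf(Z)\|_{q'}^2\big)^{1/2}.$$
Write $x^{[a]}=\operatorname{sign}(x)|x|^a$, with $0^{[a]}=0$. The function
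$$\Phi(\zeta)=E\Big[\gamma(Z)\sum_ig_i(Z)^{[q\zeta/2]}\;\mathcal T\big(f_i^{[q'(1-\zeta/2)]}\big)(Z)\Big]$$
is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and analytic inside. By (5), $|\Phi|\le\sqrt2$ on the left edge. By (6), $|\Phi|\le n^{-1/2}$ on the right edge. The three lines theorem at $\zeta=2/q$ gives (7).

(v) By (4) and (7), $E\|D\|_{q'}^2\le8n^{2/q'}$. Now (3) gives $n^{2/q}t^2\tau^2\le32\rho$. Therefore
$$E\|Y\|^2=ent^2\tau^2\le32e\,n^s\rho\le87\,n^s\rho.\qquad\square$$

## §4. Linear Estimators Which Do Not Depend on the Loss

For $q\le2$ one of the normal Bayes estimators of [3] serves for all $B$. The inequality (1) plays the same role here as in [8].

**Theorem 1.** *Let $\delta_b(x)=b+A(x-b)$ and $1\le q\le2$. Then $\bar r(\delta_b)\le4\rho$ for every $N\times p$-matrix $B$. In particular $K_q\le4$.*

*Proof* The error is $(I-A)(\theta-b)-AZ$. By Lemma 1 its matrix of second moments is at most $2(I-A)C(I-A)+A^2\le2A$. Let $\sigma=(\sigma_i)$, where the $\sigma_i^2$ are the diagonal entries of $BAB^T$. Then (1) gives $\bar r(\delta_b)\le2\|\sigma\|_q^2$.

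On the other hand $E|(BA^{1/2}Z)_i|\ge\sigma_i/\sqrt2$. Jensen's inequality and Lemma 2 yield $\|\sigma\|_q^2\le2E\|A^{1/2}Z\|^2\le2\rho$. $\square$

For $q>2$ the shrinkage of $\delta_b$ can be much too strong (see Example 1). It is replaced by a projection which keeps the observation even in some directions where the prior variance is well below the noise variance.

**Theorem 2.** *Let $\delta^\mu(x)=b+P_\mu(x-b)$, where $0<\mu\le1$, and let $2\le q\le\infty$. Then for every $N\times p$-matrix $B$*
$$\bar r(\delta^\mu)\le352\max\Big\{\frac1\mu,\Big(\frac{T(\mu)}{\log(e/\mu)}\Big)^s\Big\}\,\rho.$$
*With $s=1$ the same inequality holds when the loss is the square of an arbitrary norm on $\mathbf R^p$.*

*Proof* Let $\pi\in\Gamma$ and $Y=(I-P_\mu)(\theta-b)/\sqrt2$. By Lemma 1, $EYY^T\le(I-P_\mu)C$. Thus Lemma 3 applies with $T=T(\mu)$. The error of $\delta^\mu$ is $\sqrt2\,Y-P_\mu Z$, so Lemmas 2 and 3 give
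$$\bar r(\delta^\mu)\le\big(\sqrt{174\,n^s}+\sqrt{2/\mu}\big)^2\rho\le176\,(n^s+1/\mu)\rho.$$
This proves the first assertion, because $1/\mu\ge1$.

Every norm is approximated within any factor $1+\varepsilon$ by a norm $\|Bx\|_\infty$. The bound does not depend on $N$, so the second assertion follows. $\square$

## §5. A Lower Bound for Arbitrary Estimators

Each $\ell_q$ norm with $q>2$ favours thresholding in a particular basis. An estimator that is good for all bases must therefore retain any large signal in any direction, and then it must also retain the noise. To make this precise, the following standard bound for soft thresholding (cf. [4]) is needed.

**Lemma 4.** *Let $2\le q\le\infty$ and $k\ge1$. Let the non-zero rows of $B$ be orthonormal vectors $o_1^T,\dots,o_d^T$ with $\sum o_i^TCo_i\le2k$. Then there is an estimator $\delta'$, with finite maximum risk under Euclidean loss, such that*
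$$\bar r(\delta')\le20(\log p)^sk^{1-s}.$$

*Proof* Put $\lambda=\sqrt{2\log p}$ and $x_i=o_i^T(x-b)$, and let
$$\delta'(x)=b+\sum_i\operatorname{sign}(x_i)(|x_i|-\lambda)_+\,o_i.$$
Soft thresholding is 1-Lipschitz. Comparing $o_i^TZ$ with its truncation to $[-\lambda,\lambda]$ therefore shows that
$$|o_i^T(\delta'-\theta)|\le w_i+z_i,\qquad w_i=\min\{|o_i^T(\theta-b)|,2\lambda\},\qquad z_i=(|o_i^TZ|-\lambda)_+.\tag{8}$$
The normal tail bound $P(|o_i^TZ|>x)\le e^{-x^2/2}$ gives $E|z|^2\le2de^{-\lambda^2/2}\le2$. Lemma 1 gives $E|w|^2\le4k$. Since $\|w\|_q\le\|w\|_\infty^s|w|^{1-s}$, it follows that
$$E\|w\|_q^2\le(8\log p)^s(4k)^{1-s}\le8(\log p)^sk^{1-s}.$$
Thus $\bar r(\delta')\le16(\log p)^sk^{1-s}+4$, which implies the assertion. $\square$

**Theorem 3.** *Let $2\le q\le\infty$ and $0<\nu\le1$, and suppose that $d$ of the eigenvalues $c_i$ lie in $[\nu,2\nu]$. If an estimator $\delta$ satisfies*
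$$K_q(\delta)<\frac1{80}\Big(\frac{\nu d}{\log p}\Big)^s,\tag{9}$$
*then $K_r(\delta)\ge1/(80\nu)$ for every $r\in[1,\infty]$. In particular*
$$K_q\ge\frac1{80}\min\Big\{\frac1\nu,\Big(\frac{\nu d}{\log p}\Big)^s\Big\}.$$

*Proof* Put $k=\nu d$. Since $K_q(\delta)\ge1$, (9) forces $k>\log p>1$. It also shows that $\delta$ has finite maximum risk under Euclidean loss. For any estimator with this property, $\bar r_{r,B}^{1/2}$ is a finite seminorm in $B$ and hence continuous in $B$. So if $\delta'$ is another such estimator and $K_r(\delta)<\infty$, then
$$\bar r_{r,B}(\delta)\le K_r(\delta)\,\bar r_{r,B}(\delta')\tag{10}$$
holds for singular $p\times p$-matrices $B$ as well.

Let $L$ be spanned by $d$ orthonormal eigenvectors belonging to the given eigenvalues, and let $P_L$ be the orthogonal projection onto $L$. Put $G=P_L(\delta(X)-b)$.

(i) Let $o_1,\dots,o_d$ be any orthonormal basis of $L$. Take $\theta=b+Y$ with $Y$ uniform on the points $\pm\sqrt k\,o_i$. Then $EYY^T=\nu P_L\le C$, so this prior belongs to $\Gamma$. For the matrix $B$ of Lemma 4 one has $(Y^T(Y-G))^2\le k\|B(\theta-\delta)\|_q^2$. Hence (9), (10) and Lemma 4 yield
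$$E\big(Y^T(Y-G)\big)^2\le k\,K_q(\delta)\cdot20(\log p)^sk^{1-s}\le k^2/4.$$
Average this over a uniformly distributed basis. It follows that the same inequality holds when $Y$ is uniform on the sphere of radius $\sqrt k$ in $L$. This prior also belongs to $\Gamma$, and it is used for the rest of the proof. Since $|Y|^2=k$,
$$E\,Y^TG\ge k/2.\tag{11}$$

(ii) Put $X_L=P_L(X-b)$. The posterior of $Y/\sqrt k$ is a von Mises–Fisher distribution with concentration $\kappa=\sqrt k\,|X_L|$. Its mean has length $I_{d/2}(\kappa)/I_{d/2-1}(\kappa)$, where $I_a$ is the modified Bessel function [12, Chapter 9]. The recurrence $I_{a-1}(\kappa)-I_{a+1}(\kappa)=(2a/\kappa)I_a(\kappa)$ shows that this ratio is at most $\kappa/d$. Thus $|E[Y\mid X]|\le\nu|X_L|$, and
$$E\big|E[Y\mid X]\big|^2\le\nu^2(k+d)\le2\nu k.$$
By (11) and the Schwarz inequality,
$$E|G|^2\ge\frac{k}{8\nu}.\tag{12}$$

(iii) It may be assumed that $K_r(\delta)<\infty$. Apply (10) with $\delta'\equiv b$ and with a matrix whose only non-zero row is a unit vector $o\in L$. By Lemma 1,
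$$E\big(o^T(Y-G)\big)^2\le4\nu K_r(\delta).$$
Summation over a basis of $L$ gives $E|Y-G|^2\le4kK_r(\delta)$. Hence
$$E|G|^2\le2k+8kK_r(\delta)\le10kK_r(\delta).$$
Comparison with (12) gives $K_r(\delta)\ge1/(80\nu)$. The last assertion follows by taking $r=q$. $\square$

The case $r=2$ shows that, under the hypotheses of Theorem 3, protection against all $\ell_q$ losses must be paid for under the squared error losses of [3]. The main result now follows.

**Corollary 1.** *Let $p\ge3$ and $2\le q\le\infty$, and put*
$$\Lambda=\Big(\frac p{\log p}\Big)^{(q-2)/(2q-2)},$$
*where the exponent is $1/2$ for $q=\infty$. Then*
$$\frac\Lambda{80}\le\sup_{\Sigma,V,M}K_q\le1408\,\Lambda.$$
*The upper bound is satisfied by the linear estimator $\delta^{1/\Lambda}$. For $q=\infty$ this estimator is within the factor $1408\sqrt{p/\log p}$ of the Γ-minimax risk under every squared norm loss.*

*Proof* The exponent equals $s/(1+s)$. Hence $\mu=1/\Lambda$ satisfies $(\mu p/\log p)^s=\Lambda$. The lower bound follows from Theorem 3 with $V=\{0\}$, $M=\mu I$, $\nu=\mu$ and $d=p$.

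For the upper bound the case $s=0$ is immediate from Theorem 2, so let $s>0$. Since $\log(p/\log p)\ge\frac12\log p$, one has
$$\log(e\Lambda)\ge\frac s4\log p.\tag{13}$$
Moreover $T(\mu)\le\mu p$ and $(4/s)^s\le4$. Therefore the maximum in Theorem 2 is at most $4\Lambda$. $\square$

The same theorems apply to an individual set $\Gamma$, at the cost of a logarithmic gap.

**Corollary 2.** *Let $2\le q\le\infty$ and*
$$F=\inf_{0<\mu\le1}\max\{1/\mu,\ T(\mu)^s\}.$$
*Then for all $\Sigma$, $V$ and $M$*
$$\frac F{1280(\log p)^{2s}}\le K_q\le\inf_\mu K_q(\delta^\mu)\le352\,F.$$

*Proof* The upper bound follows from Theorem 2. The lower bound is trivial if $F\le2$. Otherwise put $\mu=2/F$. Since $1/\mu<F$, one has $T(\mu)^s\ge F$, and in particular $T(\mu)>1$.

Let $j_0=\lceil\log_2p\rceil+1\le4\log p$. The eigenvalues below $\mu2^{-j_0}$ have sum at most $1/2$. Hence for some $\nu=\mu2^{-j}$ with $1\le j\le j_0$, the number $d$ of eigenvalues in $[\nu,2\nu)$ satisfies
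$$2\nu d\ge\frac{T(\mu)}{2j_0}.$$
Thus $1/\nu\ge F$ and $\nu d\ge T(\mu)/(16\log p)$. Theorem 3 completes the proof. $\square$

## §6. Special Loss Functions

In this section the loss is known, but the estimator is required to be linear. Let $\rho^{\rm lin}$ be the infimum of $\bar r$ over the linear estimators.

Suppose that $V=\{0\}$, that $M=(k/p)I$, and that the norm is invariant under signed permutations. By convexity, averaging a linear estimator over this group does not increase $\bar r$, and the average has the form $ax$. The prior that is uniform on the points $\pm\sqrt k\,e_i$ belongs to $\Gamma$. Jensen's inequality therefore gives
$$\rho^{\rm lin}\ge\inf_a\max\{(1-a)^2k\|e_1\|^2,\ a^2E\|Z\|^2\}\ge\tfrac14\min\{k\|e_1\|^2,\ E\|Z\|^2\}.\tag{14}$$

The duality step in the next proof is a variant of Pietsch's domination theorem [14].

**Theorem 4.** *Let $2<q<\infty$ and $\Lambda'=(p^{2/q}/\log p)^{1-2/q}$. There is a constant $\alpha_q$, depending only on $q$, such that*
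$$\frac{\Lambda'}{160}\le\sup\frac{\rho^{\rm lin}}\rho\le\alpha_q\Lambda',$$
*where the supremum is taken over all $\Sigma$, $V$, $M$ and all non-singular $p\times p$-matrices $B$.*

*Proof* Put $k=p^{2/q}$.

(i) Take $B=I$, $V=\{0\}$ and $M=(k/p)I$. Jensen's inequality gives $E\|Z\|_q^2\ge k/2$, so $\rho^{\rm lin}\ge k/8$ by (14). Lemma 4 gives $\rho\le20(\log p)^sk^{1-s}$. This proves the lower bound.

(ii) Write $\lesssim$ for inequality up to a constant depending only on $q$. Put $\mu=\min\{1,1/\Lambda'\}$. Then $1/\mu\lesssim\Lambda'$ and $\log p\lesssim\log(e/\mu)$. Let $L$ be the span of the eigenvectors of $C$ with eigenvalues in $(0,\mu)$, and let $C_L$ be the restriction of $C$ to $L$. If $L=\{0\}$, Lemma 2 shows that $\delta^\mu$ suffices. So assume $L\ne\{0\}$.

For operators $S\ge0$ on $L$ define the finite concave function
$$\phi(S)=\sup\{E\|Y\|^2\mid Y\in L,\ EYY^T=S\}.$$
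By Lemma 3,
$$v:=\sup\{\phi(S)\mid0\le S\le C_L,\ \operatorname{tr}S\le k\}\lesssim\Lambda'\rho.$$
The constraints $S\le C_L$ and $\operatorname{tr}S\le k$ hold strictly at $S=0$. The Lagrange multiplier theorem [11, §8.3] therefore provides a number $\lambda\ge0$ and an operator $H\ge0$ on $L$ with
$$\phi(S)+\lambda(k-\operatorname{tr}S)+\operatorname{tr}\big(H(C_L-S)\big)\le v\qquad\text{for all }S\ge0.$$
Taking $S=0$, and then $S=ayy^T$ with $a\to\infty$, gives
$$\lambda k+\operatorname{tr}(HC_L)\le v,\qquad\|y\|^2\le\lambda|y|^2+y^THy\quad(y\in L).$$

Let $Q_1$ and $Q_2$ be the spectral projections of $H$ in $L$ for the eigenvalues $\le\lambda$ and $>\lambda$ respectively. Extend them and $H$ by zero on $L^\perp$. Then for all $y\in\mathbf R^p$
$$\|Q_1y\|^2\le2\lambda|y|^2,\qquad\|Q_2y\|^2\le2y^THy.$$
Consider the estimator $b+(P_\mu+Q_1)(x-b)$. By Lemma 1, $\theta-b$ lies almost surely in the range of $C$. Hence the error is
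$$Q_2(\theta-b)-Q_1Z-P_\mu Z.$$
Lemma 1 gives $E\|Q_2(\theta-b)\|^2\le4v$. Each of the $p$ rows of $BQ_1$ has squared length at most $2\lambda$, and a standard normal variable $g$ satisfies $(E|g|^q)^{2/q}\le q$. Therefore
$$E\|Q_1Z\|^2\le\big(E\|BQ_1Z\|_q^q\big)^{2/q}\le2q\lambda p^{2/q}\le2qv.$$
Finally $E\|P_\mu Z\|^2\le2\rho/\mu$ by Lemma 2. All three terms are $\lesssim\Lambda'\rho$. $\square$

The exponent of $p$ in Theorem 4 is $s(1-s)$, which is smaller than the exponent $s/(1+s)$ in Corollary 1. For $q=4$ the two exponents are $1/4$ and $1/3$. Thus, for square $B$ and $2<q<\infty$, ignorance of $B$ costs more in the worst case than the restriction to linear estimators.

**Example 1.** Let $V=\{0\}$ and $\Sigma=M=I$. By [3] the estimator $\delta_0(x)=x/2$ is Γ-minimax under every squared error loss. Under the maximum norm, the prior that is uniform on the points $\pm\sqrt p\,e_i$ gives $\bar r(\delta_0)\ge p/4$. With $\lambda$ and $z$ as in (8), taken in the standard basis,
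$$\rho\le E\|Z\|_\infty^2\le E(\lambda+|z|)^2\le8\log p.$$
Hence $K_\infty(\delta_0)\ge p/(32\log p)$. By Lemma 2 the estimator $x$ is within a factor 2 of the Γ-minimax risk for every norm.

**Example 2.** Let $V=\{0\}$ and $M=\nu\Sigma$ with $0<\nu\le1$, and let $2\le q\le\infty$. In this case the logarithmic gap of Corollary 2 disappears: up to absolute constants,
$$K_q\asymp\max\Big\{1,\ \min\Big\{\frac1\nu,\Big(\frac{\nu p}{\log p}\Big)^s\Big\}\Big\}.$$
The lower bound is Theorem 3. If $\nu\ge1/\Lambda$, the minimum equals $1/\nu$, and the estimator $x$ attains this order by Lemma 2. If $\nu<1/\Lambda$, the estimator $0$ attains the stated order by Lemma 3 and (13).

**Example 3.** For general norms, knowledge of the loss does not help a linear estimator in the worst case. Let $k=\sqrt{p\log p}$, $V=\{0\}$, $\Sigma=I$ and $M=(k/p)I$, and let
$$\|x\|^2=\max\Big\{\|x\|_\infty^2,\ \frac{\log p}k|x|^2\Big\}.$$
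Then $\|e_1\|=1$ and $E\|Z\|^2\ge k$, so $\rho^{\rm lin}\ge k/4$ by (14). For soft thresholding in the standard basis, the vectors in (8) satisfy $E\|w\|^2\le9\log p$ and $E\|z\|^2\le2$. Hence $\rho\le22\log p$, and
$$\frac{\rho^{\rm lin}}\rho\ge\frac1{88}\sqrt{\frac p{\log p}}.$$
Together with Corollary 1, this shows that the largest ratio of the linear to the unrestricted Γ-minimax risk, over all norms on $\mathbf R^p$ and all $\Sigma$, $V$ and $M$, has the exact order $\sqrt{p/\log p}$. A related gap between linear and non-linear estimation, for a bounded parameter set, is discussed in [9].
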